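\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}[2]{D(#1\|#2)}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Quickest Mean Change Detection with False Alarm Control Under Unknown $m$-Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is studied when the false alarm constraint must hold for every stationary $m$-dependent pre-change sequence with a given marginal distribution, or with given marginal moments. The usual safeguard, keeping one observation in every $m+1$, multiplies the delay by $m+1$. It is shown that the necessary cost can be far smaller. All delays are to first order as the false alarm rate goes to zero. For a known pre-change marginal and i.i.d.\ post-change observations at finite KL-divergence, the minimax delay is determined for every $m$ to within the factor $(2m+1)/(m+1)<2$. It is governed by an infimal convolution of the KL-divergence with the max-divergence. Both bounds are sharp, and the formula becomes exact, uniformly in $m$, as the likelihood ratio tends uniformly to one. Next, an increase in the mean of $[0,1]$-valued observations from $\mu_0$ to at least $\eta$ is considered, with known pre-change variance $\sigma_0^2$ and independent, non-stationary post-change observations. The exact asymptotics of the minimax delay as $\eta\to\mu_0$ are found, uniformly in $m$. They show a phase transition: protection against dependence is free up to the range $m+1=\sigma_0^2/(\mu_0(\eta-\mu_0))$, and has an explicit price beyond it. Finally, when only the pre-change mean is known, one test is shown to be asymptotically optimal, for small gaps and large $m$, for every post-change sequence that is a sliding-window function of i.i.d.\ variables with positive long-run variance.
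\end{abstract}

\section{Introduction}

In quickest change detection (QCD), one watches a random sequence whose law changes at an unknown time, and must raise an alarm soon after the change while keeping false alarms rare. For independent observations with known distributions $P_0$ and $P_1$, the CuSum test \cite{page} is optimal \cite{moustakides}, and its delay at false alarm rate $\alpha$ is asymptotic to $|\ln\alpha|/\KL{P_1}{P_0}$ \cite{lorden}. Robust formulations replace $P_0$ and $P_1$ by uncertainty classes \cite{uvm,molloy}. Liang and Veeravalli \cite{lv} used such a formulation to detect an increase in the mean from $\mu_0$ to at least $\eta=\mu_0+2\Delta$, with non-stationary post-change distributions. Their Mean-Change Test (MCT) needs only the pre-change mean and variance $\sigma_0^2$, and its delay for small $\Delta$ is $\sigma_0^2|\ln\alpha|/(2\Delta^2)$ to first order.

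These guarantees cover uncertainty about the distribution of one observation, but they rely on independence, which is often the more doubtful assumption. The pandemic data displayed in \cite{lv} are three-day moving averages, and such averages are dependent even if the daily counts are not. A user may know the marginal mean and variance, and may accept that observations more than $m$ steps apart are independent, while knowing nothing about the dependence at shorter range. The value of $m$ will usually be conservative.

In this paper, we ask how much delay it costs to control false alarms under all such dependence. The standard answer is a factor $m+1$, which is paid even if the data turn out to be independent. We show that this answer can be far from the truth, and we identify the quantity that replaces the KL-divergence.

There are several lines of work on dependent observations. The first assumes a model for the dependence. Lai \cite{lai} gave the general theory for known conditional densities, and \cite{fan} is a recent treatment of autoregressive noise. Non-parametric CuSum tests under mixing conditions are studied in \cite{bd}.

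A second line assumes that the pre-change constraint holds conditionally on the entire past. The e-detectors of \cite{srr} are valid in this setting. Ram and Ramdas \cite{rr} proved that a detector of this type is first-order optimal for bounded means and i.i.d.\ data. The conditional constraint fails for a moving average, whose conditional mean is not its mean.

A third line handles unknown $m$-dependence by splitting the data into $m+1$ subsequences, each with independent terms. This device is due to Hoeffding \cite{hoeffding} and was extended to dependency graphs by Janson \cite{janson04}. Henzi and Ziegel \cite{hz} use it sequentially, by averaging $m+1$ interleaved products of e-values. This is the closest earlier work that we know of. In all of these methods the exponent is divided by $m+1$.

Our contributions are as follows. Throughout, $\alpha\to0$ first, and the post-change sequence is independent of the pre-change observations.
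\begin{enumerate}
\item For a known marginal $P_0$ and i.i.d.\ post-change observations with $0<\KL{P_1}{P_0}<\infty$, the minimax delay lies between $|\ln\alpha|/J$ and $\frac{2m+1}{m+1}|\ln\alpha|/J$, where
\[
J=\min_Q\Big\{\KL{P_1}{Q}+\frac1{m+1}\ln\esssup\frac{dQ}{dP_0}\Big\}.
\]
A linear recursion with $m+1$ registers achieves the upper bound. Neither constant can be improved for any $m$ (Theorem~\ref{thm:pair}).
\item The lower bound becomes exact, uniformly in $m$, as $dP_1/dP_0\to1$ uniformly (Theorem~\ref{thm:local}).
\item For the mean-change problem on $[0,1]$ with independent, non-stationary post-change observations and only the mean known, the same two bounds hold for every gap (Theorem~\ref{thm:mean}).
\item If the variance is also known, we find the exact asymptotics of the minimax delay as $\Delta\to0$, uniformly in $m$. The delay of the MCT for independent data remains achievable up to the range $m+1=\sigma_0^2/(2\Delta\mu_0)$, and not beyond it (Theorem~\ref{thm:main}).
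\item Suppose that only the mean is known and that the post-change sequence is a sliding-window function of i.i.d.\ variables, with long-run variance $v>0$. As $\Delta\to0$ and $m\to\infty$, the same formula holds with $v$ in place of $\sigma_0^2$, and one test attains it without knowing $v$ (Theorem~\ref{thm:dep}).
\end{enumerate}

Section~\ref{sec:qcd} formulates the problem and treats a known pair of marginals. Section~\ref{sec:mean} treats the mean-change problem. Section~\ref{sec:num} evaluates the formulas in an example, and Section~\ref{sec:concl} concludes.

\section{Quickest Change Detection Under Uncertain Dependence}
\label{sec:qcd}

Let $X_1,X_2,\dots$ be real observations, and let $\mc F_t=\sigma(X_1,\dots,X_t)$, which is trivial for $t\le0$. Fix an integer $m\ge1$ and write
\[
h:=m+1 .
\]
A sequence is \emph{$m$-dependent} if $(X_s)_{s\le t}$ is independent of $(X_s)_{s\ge t+h}$ for every $t$. For a set $\mc P_0$ of distributions, let $\mc D_m(\mc P_0)$ be the set of laws of stationary $m$-dependent sequences with marginal in $\mc P_0$.

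Before the change-point $\nu$, the observations are read from a sequence with law $\bm P_0\in\mc D_m(\mc P_0)$. From time $\nu$ on, they are read from a second sequence, independent of the first, whose law $\bm P_1$ lies in a class $\mc A$. For a stopping time $\tau$, Lorden's delay is
\begin{equation}
\WADD^{\bm P_0,\bm P_1}(\tau):=\sup_{\nu\ge1}\esssup\E_\nu\big[(\tau-\nu+1)^+\,\big|\,\mc F_{\nu-1}\big].
\end{equation}
Let $\mc C_\alpha$ be the set of $\tau$ with $\E_\infty[\tau]\ge1/\alpha$ for all $\bm P_0\in\mc D_m(\mc P_0)$, where $\nu=\infty$ means no change. The minimax delay is
\begin{equation}
\label{eq:problem}
d_m(\alpha):=\inf_{\tau\in\mc C_\alpha}\ \sup_{\bm P_0\in\mc D_m(\mc P_0),\,\bm P_1\in\mc A}\WADD^{\bm P_0,\bm P_1}(\tau).
\end{equation}
We write $C_m$ for any limit point of $d_m(\alpha)/|\ln\alpha|$ as $\alpha\to0$. Every statement about $C_m$ thus applies to both the lower and the upper limit.

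We will use the following form of Wald's identity. Let independent random variables be bounded by $B$ in absolute value and have means at least $g>0$. The first index $N$ at which their sum reaches $b>0$ satisfies
\begin{equation}
\label{eq:wald}
\E[N]\le(b+B)/g .
\end{equation}
Indeed, the expected sum at time $N\wedge n$ lies between $g\E[N\wedge n]$ and $b+B$.

\subsection{Known Marginal Distributions}

In the rest of this section, $\mc P_0=\{P_0\}$ and $\mc A$ contains only the i.i.d.\ law with marginal $P_1$. We assume $0<\KL{P_1}{P_0}<\infty$, put $L=dP_1/dP_0$, and write $\E^{P}$ for expectation under $P$. The max-divergence is $D_\infty(Q\|P_0):=\ln\esssup dQ/dP_0$.

\begin{definition}
For $0<p<1$, let
\begin{equation}
\label{eq:J}
J_p:=\inf_{Q\ll P_0}\big\{\KL{P_1}{Q}+p\,D_\infty(Q\|P_0)\big\}.
\end{equation}
\end{definition}

Let $c$ solve $\E^{P_0}[(L-c)^+]=p$. Since $\E^{P_0}[L]=1$, we have $c\ge1-p$. Define
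\begin{equation}
\label{eq:clip}
M:=\frac c{1-p},\qquad f_p:=\frac{(L-c)^+}{p},\qquad \frac{dQ_p}{dP_0}:=\frac{\min\{L,c\}}{1-p}.
\end{equation}
Both $f_p$ and $dQ_p/dP_0$ have mean one under $P_0$. Clipped likelihood ratios of this kind go back to Kelly \cite{kelly} and Huber \cite{huber}.

\begin{lemma}
\label{lem:J}
$J_p=\KL{P_1}{Q_p}+p\ln M>0$. If $L\ge1-p$, then $J_p=\KL{P_1}{P_0}$.
\end{lemma}

For a function $f\ge0$, consider the test
\begin{equation}
\label{eq:SR}
R_t=1+(1-p)R_{t-1}+p\,f(X_t)\,R_{t-h},\qquad \tau_R:=\inf\{t:R_t\ge1/\alpha\},
\end{equation}
where $R_t=0$ for $t\le0$. This is a lagged version of the Shiryaev--Roberts test \cite{roberts}. To describe its growth, put $Z_0=1$, $Z_j=0$ for $j<0$, and
\begin{equation}
\label{eq:Z}
Z_j=(1-p)Z_{j-1}+p\,f(x_j)Z_{j-h},\qquad j\ge1 .
\end{equation}
By induction on $n$,
\begin{equation}
\label{eq:RZ}
R_{t+n}\ge R_t\,Z_n(X_{t+1},\dots,X_{t+n}).
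\end{equation}
The function $Z_n$ is a weighted sum of products of $f$ over subsamples whose points are at least $h$ apart. Averaging products of e-values is a known device \cite{vw,hz}. The gain here comes from using exponentially many irregular subsamples in place of the $h$ periodic ones.

Lemma~\ref{lem:fa} controls the false alarm rate, Lemma~\ref{lem:growth} bounds the growth after the change, and Lemma~\ref{lem:converse} gives a converse for all tests. Theorem~\ref{thm:pair} combines them.

\begin{lemma}
\label{lem:fa}
If $\E_\infty[f(X_t)\,|\,\mc F_{t-h}]\le1$ for all $t$, then $\E_\infty[\tau_R]\ge1/\alpha$.
\end{lemma}

\begin{lemma}
\label{lem:growth}
If $f=f_p$, $n\ge h$, and $X_1,\dots,X_n$ are i.i.d.\ with distribution $P_1$, then
\[
\E[\ln Z_n]\ge\frac{n-m}{1+mp}\,J_p+m\ln(1-p).
\]
\end{lemma}

\begin{definition}
A stationary sequence $\tilde X$ \emph{imitates} a stationary law $\bm P_1$ \emph{at cost} $I$ if the following holds for every $\eps>0$ and all large $n$. Every Borel set $B\subset\mathbb R^n$ with $\bm P_1$-probability at least $\eps$ satisfies $\Prob\{(\tilde X_1,\dots,\tilde X_n)\in B\}\ge e^{-n(I+\eps)}$.
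\end{definition}

By the law of large numbers for the log-likelihood ratio, an i.i.d.\ sequence with marginal $Q$ imitates the i.i.d.\ law with marginal $P_1$ at cost $\KL{P_1}{Q}$.

\begin{lemma}
\label{lem:converse}
Let $(\tilde X_t)_{t\in\mathbb Z}$ be stationary and $m$-dependent, and let it imitate $\bm P_1$ at cost $I$. Let $(\zeta_t)$ be i.i.d.\ Bernoulli$(q)$ with $0<q<1$, and let $(V_t)$ be i.i.d., with the three sequences independent. The \emph{masked} sequence
\begin{equation}
\label{eq:mask}
X_t=\begin{cases}\tilde X_t&\text{if }\zeta_{t-m}=\dots=\zeta_t=0,\\ V_t&\text{otherwise}\end{cases}
\end{equation}
is stationary and $m$-dependent. Let $\bm P_0$ be its law. If $\E_\infty[\tau_\alpha]\ge1/\alpha$ under $\bm P_0$, then
\[
\liminf_{\alpha\to0}\frac{\WADD^{\bm P_0,\bm P_1}(\tau_\alpha)}{|\ln\alpha|}\ge\frac1{I-\ln(1-q)} .
\]
\end{lemma}

\begin{theorem}
\label{thm:pair}
Let $m\ge1$ and $0<\KL{P_1}{P_0}<\infty$, with i.i.d.\ post-change observations.
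\begin{enumerate}
\item[(i)] The minimax delay satisfies
\begin{equation}
\label{eq:sandwich}
\frac1{J_{1/h}}\ \le\ C_m\ \le\ \inf_{0<p<1}\frac{1+mp}{J_p}\ \le\ \frac{2m+1}{m+1}\cdot\frac1{J_{1/h}} .
\end{equation}
The test \eqref{eq:SR} with $f=f_p$ achieves the bound $(1+mp)/J_p$.
\item[(ii)] For every $m$, the product $C_mJ_{1/h}$ equals $1$ for some pairs $(P_0,P_1)$, and is arbitrarily close to $(2m+1)/(m+1)$ for others.
\item[(iii)] For a fixed pair, $C_m/m\to1/D_\infty(P_1\|P_0)$ as $m\to\infty$, with $1/\infty=0$.
\end{enumerate}
\end{theorem}

The proofs of these results are in the appendix.

\begin{remark}
The two terms of \eqref{eq:J} have a direct meaning. The pre-change sequence follows $Q$, except during bursts of length $h$ that restore the marginal $P_0$. A false alarm occurs when a sample from $Q$ looks like one from $P_1$ and no burst intervenes. The finite-dimensional laws of this sequence are absolutely continuous with respect to products of $P_0$. Hence the lower bound in \eqref{eq:sandwich} holds even if the delay is evaluated only for fully independent data. It is the price of the false alarm guarantee alone.
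\end{remark}

\subsection{Asymptotically Exact Solution for Small Changes}
\label{subsec:stoploss}

To close the gap in \eqref{eq:sandwich} for small changes, we use a second test. Its parameters are a bounded function $u$, an integer $T\ge1$, and $\kappa\in(0,1/4)$. Divide time into epochs of length $m+T$ and discard the first $m$ observations of each. Let $u_1,\dots,u_T$ be the values of $u$ at the remaining observations. Put $Y_j=u_1+\dots+u_j$ and
\begin{equation}
\label{eq:W}
W:=\begin{cases}1+Y_T&\text{if }\min_{j\le T}Y_j\ge-\kappa,\\ \kappa&\text{otherwise.}\end{cases}
\end{equation}
Note that $W$ is non-decreasing in each $u_j$. With $W_i$ the value in epoch $i$, let
\[
\Lambda_i=(\Lambda_{i-1}+\ln W_i)^+,\qquad\Lambda_0=0 .
\]
The \emph{stop-loss CuSum test} $\tau(b)$ stops at the end of the first epoch with $\Lambda_i\ge b$. Its false alarm analysis continues a stopped sum for $m$ further steps, as in Janson's version of Wald's identity for $m$-dependent variables \cite{janson83}.

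\begin{lemma}
\label{lem:stoploss}
Suppose that $u\ge-(1-2\kappa)/h$ and $\E_\infty[u(X_t)\,|\,\mc F_{t-h}]\le0$ for all $t$. Then $\Prob_\infty\{\tau(b)\le n\}\le ne^{-b}$, and the threshold $b=\ln(2/\alpha)$ gives $\E_\infty[\tau(b)]\ge1/\alpha$. If the post-change sequence is $m$-dependent and $\E[\ln W_i]\ge g>0$ in every full post-change epoch, the delay is at most $(T+m)b/g+O(1)$ as $b\to\infty$, uniformly over such sequences.
\end{lemma}

\begin{lemma}
\label{lem:drift}
Fix $\kappa$, $K\ge1$ and $k\ge0$. Let $0<h\gamma\le\eps\le1$ and $T=\lceil\sqrt\eps/\gamma\rceil$. Let $u_1,\dots,u_T$ be $k$-dependent, with
\[
|u_j|\le\eps,\qquad 0\le\E[u_j]\le K\gamma,\qquad \E[u_j^2]\le K\gamma .
\]
Then $m/T\le\sqrt\eps$, and
\[
\E[\ln W]\ge\E[Y_T]-\frac{\Var(Y_T)}{2(1-\kappa)}-B\sqrt\eps\,T\gamma,
\]
where $B$ depends only on $\kappa$, $K$ and $k$.
\end{lemma}

\begin{theorem}
\label{thm:local}
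In the setting of Theorem~\ref{thm:pair}, suppose that $|L-1|\le\eps$. Then
\[
C_m=\frac{1+o(1)}{J_{1/h}}\qquad\text{as }\eps\to0,
\]
uniformly in $m$, $P_0$ and $P_1$.
\end{theorem}

These three results are also proved in the appendix. By Lemma~\ref{lem:J}, protection against $m$-dependence is therefore asymptotically free for small changes whenever $L\ge m/(m+1)$.

\section{Mean-Change Detection Problem}
\label{sec:mean}

From now on, all observations lie in $[0,1]$. Let $0<\mu_0<\eta<1$ and
\[
\delta:=\eta-\mu_0=2\Delta .
\]
Let $\mc M_0$ be the set of distributions with mean at most $\mu_0$. Except in Section~\ref{subsec:dep}, $\mc A$ is the post-change class of \cite{lv} with bounded support: the observations are independent, possibly non-stationary, and have means at least $\eta$.

\subsection{Known Pre-change Mean}

Write $d(\cdot\|\cdot)$ for the KL-divergence between Bernoulli distributions.

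\begin{theorem}
\label{thm:mean}
Let $\mc P_0=\mc M_0$. For all $m\ge1$ and $0<\mu_0<\eta<1$, the bounds \eqref{eq:sandwich} hold with
\begin{equation}
\label{eq:Jmean}
J_p=d(\eta\|y_p)+p\ln\frac{y_p}{\mu_0},\qquad y_p=\max\Big\{\mu_0,\frac{\eta-p}{1-p}\Big\}.
\end{equation}
In particular, the test \eqref{eq:SR} with $f(x)=x/\mu_0$ and $p=\delta/(1-\mu_0)$ gives
\begin{equation}
\label{eq:simple}
C_m\le\Big(1+\frac{m\delta}{1-\mu_0}\Big)\frac1{d(\eta\|\mu_0)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $P_0$ and $P_1$ be Bernoulli with means $\mu_0$ and $\eta$. In \eqref{eq:J} it suffices to take $Q$ Bernoulli$(y)$ with $y\ge\mu_0$. The derivative of $d(\eta\|y)+p\ln(y/\mu_0)$ has the sign of $(1-p)y-(\eta-p)$, so $J_p$ is given by \eqref{eq:Jmean}. The lower bound follows from Theorem~\ref{thm:pair}, since this pair belongs to our classes.

For the upper bound, let $f$ be the affine function that agrees with $f_p$ at $0$ and $1$. It is non-negative and non-decreasing on $[0,1]$, and $f(\mu_0)=1$. Thus $\tau_R\in\mc C_\alpha$ by Lemma~\ref{lem:fa}.

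The function $Z_n$ is positive, and it is affine and non-decreasing in each argument. Hence $\ln Z_n$ is bounded, and concave and non-decreasing in each argument. Replace the independent post-change observations, one at a time, by Bernoulli variables with the same means, and then lower these means to $\eta$. No step increases $\E[\ln Z_n]$. The bound of Lemma~\ref{lem:growth} therefore holds throughout $\mc A$. Now apply $R_\nu\ge1$, \eqref{eq:RZ} and \eqref{eq:wald} to consecutive blocks of length $n$, and let $\alpha\to0$ and then $n\to\infty$.

For $p=\delta/(1-\mu_0)$ we have $L(0)=1-p$. Then $y_p=\mu_0$ and $f(x)=x/\mu_0$, which gives \eqref{eq:simple}.
\end{proof}

\subsection{Known Pre-change Mean and Variance: Small $\Delta$}

Define
\begin{equation}
\psi(\rho):=\begin{cases}1,&0\le\rho\le1,\\ \rho^2/(2\rho-1),&\rho>1 .\end{cases}
\end{equation}
Note that $\psi(\rho)>1$ for $\rho>1$.

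\begin{theorem}
\label{thm:main}
Let $\mc P_0$ be a fixed set of distributions on $[0,1]$, all with mean $\mu_0$ and variance $\sigma_0^2>0$, at least one of which has $0$ in its support. As $\Delta\to0$, uniformly in $m\ge1$,
\begin{equation}
\label{eq:main}
C_m=(1+o(1))\,\frac{\sigma_0^2}{2\Delta^2}\ \psi\Big(\frac{2\Delta\mu_0(m+1)}{\sigma_0^2}\Big).
\end{equation}
This value is attained by stop-loss CuSum tests that use only $\mu_0$, $\sigma_0^2$, $\eta$, $m$ and $\alpha$.
\end{theorem}

The theorem covers a known marginal with $0$ in its support. It also covers the case where only the mean and variance are known, because that class contains a distribution on $\{0,\mu_0+\sigma_0^2/\mu_0\}$. The factor $\sigma_0^2/(2\Delta^2)$ is the constant found in \cite{lv} for independent data.

For the proof, define for $v>0$
\begin{equation}
\label{eq:H}
\theta_v:=\min\Big\{\frac\delta v,\frac1{h\mu_0}\Big\},\qquad H_v:=\theta_v\delta-\frac{v\theta_v^2}2 .
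\end{equation}
Checking the two cases of the minimum gives
\begin{equation}
\label{eq:Hid}
H_v=\frac{v\theta_v^2}2+\frac{\delta-v\theta_v}{h\mu_0},\qquad
\frac1{H_v}=\frac v{2\Delta^2}\,\psi\Big(\frac{\delta\mu_0h}v\Big),\qquad H_v\ge\frac{\theta_v\delta}2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $v=\sigma_0^2$, and note that $v\le\mu_0$. We show that $C_mH_v\to1$. All estimates are uniform in $m$.

\emph{Upper bound.} Fix $\kappa\in(0,1/4)$. Let $\theta=(1-3\kappa)\theta_v$ and
\begin{equation}
\label{eq:u}
u(x)=\theta(x-\mu_0)+\frac{\theta^2}2\big((x-\mu_0)^2-v\big).
\end{equation}
This function has mean zero under every member of $\mc P_0$. For small $\delta$ it is increasing on $[0,1]$, and
\[
|u|\le2\theta,\qquad u\ge-\theta\mu_0(1+\theta)\ge-(1-2\kappa)/h .
\]
Lemma~\ref{lem:stoploss} therefore controls the false alarm rate. Put $\gamma=\theta_v\delta$ and $\eps=2\delta/v$. Then $|u|\le\eps$, $h\gamma\le\eps$ and $\theta^2\le\gamma/v$. Choose $T$ as in Lemma~\ref{lem:drift}.

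Since $W$ is non-decreasing in each observation, replacing $X_j$ by $\eta X_j/\E[X_j]$ cannot increase $\E[\ln W]$. We may thus assume that every post-change mean equals $\eta$. With $s_j=\E[(X_j-\mu_0)^2]\le1$,
\[
\E[u_j]=\theta\delta+\frac{\theta^2}2(s_j-v)\ge0,\qquad \E[u_j^2]=\theta^2s_j+O(\theta^3).
\]
Lemma~\ref{lem:drift} applies with $k=0$ and $K=4/v$. The unknown $s_j$ cancel to leading order, and we get
\[
\frac{\E[\ln W]}{T}\ge\theta\delta-\frac{v\theta^2}2-O(\kappa\gamma)-o(\gamma)\ge H_v-O(\kappa\gamma)-o(\gamma).
\]
Since $H_v\ge\gamma/2$ and $m/T\to0$, Lemma~\ref{lem:stoploss} gives $\limsup C_mH_v\le1+O(\kappa)$ for small $\kappa$. Now let $\kappa\to0$.

\emph{Lower bound.} Take $P_0\in\mc P_0$ with $0$ in its support, and fix $a\in(0,\mu_0)$. Let $G$ be $P_0$ conditioned on $[0,a]$, and let $\mu_G\le a$ be its mean. Define $\beta\ge0$ and $Q$ by
\[
\frac\beta{1-\beta}=\frac{\delta-v\theta_v}{\mu_0-\mu_G},\qquad Q=\frac{P_0-\beta G}{1-\beta}.
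\]
Since $\beta=O(\delta)$, $Q$ is a probability measure for small $\delta$. Its mean is $\mu_Q=\eta-v\theta_v$, its variance is $v_Q=v+O(\delta)$, and
\[
D_\infty(Q\|P_0)\le-\ln(1-\beta)\le\frac{\delta-v\theta_v}{\mu_0-a}.
\]
Let $P_1$ have density $1+\lambda(x-\mu_Q)$ with respect to $Q$, where $\lambda=v\theta_v/v_Q=O(\delta)$. Then $P_1$ has mean $\eta$, and a Taylor expansion gives $\KL{P_1}{Q}=(1+O(\delta))v\theta_v^2/2$. For the pair $(P_0,P_1)$, \eqref{eq:J} and \eqref{eq:Hid} yield
\[
J_{1/h}\le(1+O(\delta))\frac{v\theta_v^2}2+\frac{\delta-v\theta_v}{h(\mu_0-a)}\le(1+O(\delta))\frac{\mu_0}{\mu_0-a}\,H_v .
\]
Theorem~\ref{thm:pair} gives $C_m\ge1/J_{1/h}$. Let $\delta\to0$ and then $a\to0$.
\end{proof}

\begin{remark}
Suppose that $N$ sensors are read at each time. Before the change, let the vector sequence be stationary and $m$-dependent, with each marginal in $\mc P_0$ and arbitrary dependence across sensors. After the change, let all readings be independent, with the marginals assumed above. Then \eqref{eq:sandwich} and \eqref{eq:main} hold with $NC_m$ in place of $C_m$, and with $N(m+1)-1$ in place of $m$ in the formulas. For the upper bounds, read the sensors in series and replace $\alpha$ by $\alpha/N$; our tests do not need stationarity. For the lower bounds, mask all sensors together in \eqref{eq:mask}. The cost per time step is then $N\KL{P_1}{Q}+D_\infty(Q\|P_0)/(m+1)$.
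\end{remark}

\subsection{Dependent Post-change Observations}
\label{subsec:dep}

We now let the post-change observations be dependent as well. Let $\bm P_1$ be the law of
\begin{equation}
\label{eq:block}
F_t=F(\xi_t,\dots,\xi_{t+k})\in[0,1],
\end{equation}
where the $\xi_t$ are i.i.d.\ real random variables. Moving averages are an example. Let $\eta$ be the mean of $F_t$, and assume that the long-run variance $v=\sum_{|s|\le k}\Cov(F_0,F_s)$ is positive. The next lemma, proved in the appendix, lowers the mean while keeping the range of dependence finite.

\begin{lemma}
\label{lem:tilt}
For every $\eps>0$ there are $m_0$ and $\theta_0>0$ with the following property. For $0<\theta\le\theta_0$, some stationary $m_0$-dependent sequence in $[0,1]$ has mean at most $\eta-v\theta$ and imitates $\bm P_1$ at cost $(1+\eps)v\theta^2/2$.
\end{lemma}

\begin{theorem}
\label{thm:dep}
Fix $\bm P_1$ as in \eqref{eq:block} with $v>0$, and let $\mc A=\{\bm P_1\}$ and $\mc P_0=\mc M_0$. As $\mu_0\uparrow\eta$ and $m\to\infty$, at any relative rate,
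\begin{equation}
C_m=(1+o(1))\,\frac v{2\Delta^2}\ \psi\Big(\frac{2\Delta\mu_0(m+1)}v\Big).
\end{equation}
One test, which depends only on $\mu_0$, $m$ and $\alpha$, attains this value for every such $\bm P_1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Enumerate the triples $(\theta,\kappa,T)$ with $\theta>0$ and $\kappa$ rational and $\theta\mu_0\le(1-2\kappa)/h$. For the $i$-th triple, $i\ge1$, run the stop-loss test with $u(x)=\theta(x-\mu_0)$ and threshold $\ln(2^{i+1}/\alpha)$. Stop as soon as one of these tests stops. By Lemma~\ref{lem:stoploss}, a false alarm by time $n$ has probability at most $n\alpha/2$, so the combined test is in $\mc C_\alpha$. To first order in $|\ln\alpha|$, it satisfies the delay bound of each component.

Fix a small rational $\kappa$ and choose a rational $\theta\in[(1-3\kappa)\theta_v,(1-2\kappa)\theta_v]$. Lemma~\ref{lem:drift} applies with $\gamma=\theta_v\delta$, $\eps=\delta\max\{1/v,1/\mu_0\}$ and $K=\max\{1,1/v\}$. Here $\E[Y_T]=T\theta\delta$, $\Var(Y_T)=\theta^2(Tv+O(1))$ and $T\to\infty$. Hence
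\[
\frac{\E[\ln W]}{T+m}\ge(1-O(\kappa)-o(1))H_v .
\]
Apply Lemma~\ref{lem:stoploss}, which is allowed once $m\ge k$, and let $\kappa\to0$.

\emph{Lower bound.} Fix $\eps>0$. Eventually $m\ge m_0$ and $\theta_v\le\theta_0$. Let $\tilde X$ be the sequence of Lemma~\ref{lem:tilt} with $\theta=\theta_v$. Mask it with $V_t=0$ and any $q$ such that $(1-q)^h<\mu_0/(\eta-v\theta_v)$. The masked sequence has its law in $\mc D_m(\mc M_0)$. Letting $q$ decrease to its infimum in Lemma~\ref{lem:converse} gives
\[
\frac1{C_m}\le(1+\eps)\frac{v\theta_v^2}2+\frac1h\ln\Big(1+\frac{\delta-v\theta_v}{\mu_0}\Big)\le(1+\eps)H_v ,
\]
by \eqref{eq:Hid}.
\end{proof}

Below the critical range, the delay is thus set by the dependence that is actually present, through $v$. The assumed range $m$ does not enter, and $v$ need not be estimated.

\section{Numerical Illustration and Discussion}
\label{sec:num}

We use the parameters of the first example in \cite{lv}: $\mu_0=0.2$, $\eta=0.21$, and the variance $\sigma_0^2=4/525$ of the Beta$(4,16)$ distribution. The table shows the factor by which protection against $m$-dependence multiplies the first-order delay. Each factor is relative to the independent problem with the same knowledge of the marginal. The entries are evaluations of our formulas, not simulations.

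\begin{center}
\begin{tabular}{l|cccc}
Range $m$ & 2 & 6 & 13 & 29\\ \hline
Keeping one observation in $m+1$ & 3 & 7 & 14 & 30\\
Mean known: upper bound \eqref{eq:simple} & 1.03 & 1.08 & 1.17 & 1.37\\
Mean and variance known: $\psi$ in \eqref{eq:main} & 1 & 1.26 & 2.13 & 4.20
\end{tabular}
\end{center}

The row for a known mean is a proved bound at these parameter values. The last row is a small-gap approximation, for which we give no error bound. Its factors can be larger because knowledge of the variance makes the baseline delay much smaller.

The critical range has a simple explanation. A pre-change sequence can produce an apparent increase of the mean in two ways. An ordinary fluctuation of size $x$ has exponential cost about $x^2/(2\sigma_0^2)$ per step. Alternatively, the mean may normally be held down by rare runs of $m+1$ values near zero. The absence of these runs raises the mean by $x$ at cost about $x/((m+1)\mu_0)$ per step. For small $x$ the quadratic cost is the lower one. The runs matter only when the marginal cost $\delta/\sigma_0^2$ exceeds $1/((m+1)\mu_0)$. Theorem~\ref{thm:main} shows that no other form of $m$-dependence does more harm to first order.

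\section{Conclusion}
\label{sec:concl}

We studied the delay needed to control false alarms under unknown $m$-dependence. For known marginals and i.i.d.\ post-change observations, the quantity $J_{1/(m+1)}$ determines the first-order minimax delay to within a sharp factor below two, and exactly in the limit of uniformly small changes. For bounded observations with known mean and variance, we found the exact small-gap delay and the critical range up to which the protection is free. With only the mean known, the same law holds at large $m$ for sliding-window post-change sequences, with their long-run variance.

We have not found the exact constant for a general fixed pair and fixed $m$. Our delay results also take $\alpha\to0$ first, and the lower-order terms may grow with $m$ and $1/\Delta$. Both questions deserve further study.

\appendix

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:J}}]
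Let $r=dQ_p/dP_0$ and $a=(1-c/L)^+$, with $a=0$ where $L=0$. Then
\begin{equation}
\label{eq:a}
\E^{P_1}[a]=p,\qquad(1-a)\,dP_1=(1-p)\,dQ_p .
\end{equation}
Also $r\le M$, with equality where $a>0$. Let $Q$ have density $r'\le M'$ with respect to $P_0$, and let $\KL{P_1}{Q}<\infty$. By \eqref{eq:a} and $\KL{Q_p}{Q}\ge0$,
\begin{align*}
\KL{P_1}{Q}+p\ln M'&\ge\E^{P_1}[\ln L-(1-a)\ln r']\\
&=\KL{P_1}{P_0}-(1-p)\E^{Q_p}[\ln r']\\
&\ge\KL{P_1}{P_0}-(1-p)\E^{Q_p}[\ln r].
\end{align*}
Equality holds throughout for $r'=r$ and $M'=M$. If $J_p=0$, then $Q_p=P_1$ and $M=1$, so $P_1=P_0$, which is excluded. If $L\ge1-p$, then $c=1-p$, $M=1$ and $Q_p=P_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fa}}]
By induction, $\E_\infty[R_t]\le t$, so all terms below are integrable. Let $\sigma=\tau_R\wedge n$. Summing the increments of \eqref{eq:SR} and using $f\ge0$,
\[
R_\sigma=\sigma+p\sum_{s=1}^{\sigma-h}R_sf(X_{s+h})-p\sum_{s=1}^{\sigma-1}R_s
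\le\sigma+p\sum_{s=1}^{\sigma-1}R_s\big(f(X_{s+h})-1\big).
\]
Both $R_s$ and $\{s<\sigma\}$ are $\mc F_s$-measurable, so the last sum has non-positive mean. Thus $\E_\infty[\tau_R]\ge\E_\infty[R_\sigma]\ge\Prob_\infty\{\tau_R\le n\}/\alpha$. If $\tau_R$ is almost surely finite, let $n\to\infty$. Otherwise $\E_\infty[\tau_R]=\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:growth}}]
By \eqref{eq:Z}, $Z_n$ is the sum of the weights of all paths from $0$ to $n$ with steps $1$ and $h$. A unit step has weight $1-p$, a step from $t$ to $t+h$ has weight $pf_p(X_{t+h})$, and weights multiply along a path.

Generate a random path as follows, with $a$ as in \eqref{eq:a}. At a position $t\le n-h$, inspect $X_{t+h}$. Take the long step with probability $a(X_{t+h})$, and the unit step otherwise. After some number $N\le n$ of steps, the position first exceeds $n-h$. Complete the path with at most $m$ unit steps.

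Put $\ell=\max\{L,c\}/M$, which equals $dP_1/dQ_p$ almost surely under $P_1$. The ratio of weight to probability is
\[
\frac{1-p}{1-a}=\ell\quad\text{for a unit step},\qquad\frac{pf_p}{a}=M\ell\quad\text{for a long step}.
\]
Let $X_{(i)}$ be the $i$-th inspected observation, and let $A_i$ indicate that the $i$-th step is long. Jensen's inequality for the conditional law of the path gives
\[
\ln Z_n\ge m\ln(1-p)+\E\Big[\sum_{i=1}^N\big(\ln\ell(X_{(i)})+A_i\ln M\big)\,\Big|\,X_1,\dots,X_n\Big].
\]
The inspected indices increase strictly, and each is determined by the earlier steps. Given those steps and the observations inspected in them, $X_{(i)}$ therefore has distribution $P_1$. Each summand has conditional mean $\KL{P_1}{Q_p}+p\ln M=J_p$, and each step has conditional mean length $1+mp$. By Wald's identity, the sum has mean $J_p\E[N]$, and $(1+mp)\E[N]\ge n-m$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:converse}}]
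Stationarity is clear. The variables $(X_s)_{s\le t}$ use only $(\zeta_s)_{s\le t}$, while $(X_s)_{s\ge t+h}$ use only $(\zeta_s)_{s>t}$. Since $\tilde X$ is $m$-dependent, so is $X$.

The rest is a change-of-measure argument in the manner of \cite{lorden,lai}. Let $d=\WADD^{\bm P_0,\bm P_1}(\tau_\alpha)$, which we may assume finite. Fix $\eps\in(0,1)$, and let $n=\max\{\lceil d/(1-\eps)\rceil,n_0\}$, where the imitation bound holds from $n_0$ on.

Fix $t\ge0$ and put $\nu=t+m+2$. For a history $x\in\mathbb R^{\nu-1}$, let $B(x)\subset\mathbb R^n$ be the set of continuations for which $\tau_\alpha\le\nu+n-1$. By Markov's inequality, for $\bm P_0$-almost every $x$, the set $B(x)$ has $\bm P_1$-probability at least $1-d/n\ge\eps$.

Let $\mc G_t=\sigma(\tilde X_s,\zeta_s,V_s:s\le t)$ and
\[
A=\{\zeta_{t+1}=1,\ \zeta_{t+2}=\dots=\zeta_{\nu+n-1}=0\}.
\]
On $A$, we have $X_s=V_s$ for $t<s<\nu$, and $X_s=\tilde X_s$ for $\nu\le s<\nu+n$. Moreover, $\mc G_t$, $A$, $(V_s)_{s>t}$ and $(\tilde X_s)_{s\ge\nu}$ are mutually independent. As $A$ has positive probability, the history avoids the exceptional null set almost surely on $A$. Therefore
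\[
\Prob_\infty\{\tau_\alpha\le t+n+h\,|\,\mc G_t\}\ge q(1-q)^{n+m}e^{-n(I+\eps)}=:\pi_n .
\]
Using this at $t=0,n+h,2(n+h),\dots$ gives $1/\alpha\le\E_\infty[\tau_\alpha]\le(n+h)/\pi_n$. Thus
\[
|\ln\alpha|\le n\big(I-\ln(1-q)+\eps\big)+\ln(n+h)+O(1).
\]
Let $\alpha\to0$ and then $\eps\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pair}}]
(i) For the lower bound, take $p=1/h$ in \eqref{eq:clip}, and let $\tilde X$ be i.i.d.\ with marginal $Q_p$. For $M'>M$, choose $q$ with $(1-q)^h=1/M'$, and give $V_t$ the distribution $(M'P_0-Q_p)/(M'-1)$. The masked sequence has marginal $P_0$. Lemma~\ref{lem:converse} gives $1/C_m\le\KL{P_1}{Q_p}+h^{-1}\ln M'$. Now let $M'\downarrow M$.

For the upper bound, $\tau_R\in\mc C_\alpha$ by Lemma~\ref{lem:fa}. Whatever the history, $R_\nu\ge1$. By \eqref{eq:RZ}, $\ln R_{\nu+in}$ is at least a sum of $i$ independent copies of $\ln Z_n$, and $\ln Z_n\ge n\ln(1-p)$. Truncate these copies from above, apply \eqref{eq:wald}, and remove the truncation after letting $\alpha\to0$. For large $n$ this gives $C_m\le n/\E[\ln Z_n]$. Lemma~\ref{lem:growth} with $n\to\infty$ yields $(1+mp)/J_p$. The last inequality in \eqref{eq:sandwich} is the choice $p=1/h$.

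(ii) Let $P_1$ be $P_0$ conditioned on an event of probability $z\in(0,1)$. Then $Q_p=P_1$ and $J_p=p\ln(1/z)$. Letting $p\to1$ in \eqref{eq:sandwich} gives $C_m=h/\ln(1/z)=1/J_{1/h}$.

Next, let $P_1$ be Bernoulli$(1/h)$ and $P_0$ be Bernoulli$(z)$, with $z\to0$. Here $L\ge1-1/h$, so
\[
J_{1/h}=\KL{P_1}{P_0}=h^{-1}\ln(1/z)+O(1).
\]
Let $(\zeta'_t)$ be i.i.d.\ Bernoulli$(q')$, where $1-(1-q')^h=2z$. Let $\tilde X_t$ be an independent fair bit if one of $\zeta'_{t-m},\dots,\zeta'_t$ equals one, and let $\tilde X_t=0$ otherwise. This sequence is stationary and $m$-dependent, with marginal $P_0$.

In a word $x\in\{0,1\}^n$, mark the first one, then the first one at least $h$ places later, and so on. Let $N(x)$ be the number of marks. Every one in $x$ is a mark or lies at most $m$ places after a mark. Requiring $\zeta'_{1-m},\dots,\zeta'_n$ to equal one exactly at the marks shows that
\[
\Prob\{(\tilde X_1,\dots,\tilde X_n)=x\}\ge(q')^{N(x)}(1-q')^{n+m}2^{-n}.
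\]
Under $\bm P_1$, the distances between marks are i.i.d.\ with mean $m+h$, so $N/n\to1/(2m+1)$ in probability. Hence $\tilde X$ imitates $\bm P_1$ at cost $\ln(1/z)/(2m+1)+O(1)$. Lemma~\ref{lem:converse}, with $V_t\sim P_0$ and $q\to0$, gives $\liminf_{z\to0}C_mJ_{1/h}\ge(2m+1)/h$.

(iii) Taking $Q=P_1$ in \eqref{eq:J} and using Lemma~\ref{lem:J}, we get $\ln c\le J_p/p\le D_\infty(P_1\|P_0)$. As $p\to0$, $c\to\esssup L$, so $J_p/p\to D_\infty(P_1\|P_0)$. Divide \eqref{eq:sandwich} by $m$, and let $m\to\infty$ and then $p\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stoploss}}]
Within an epoch, let $\sigma$ be the first $j\le T$ with $Y_j<-\kappa$, and let $\sigma=\infty$ if there is none. Put
\[
W':=1+Y_{(\sigma+m)\wedge T}=1+\sum_{j=1}^Tu_j\,\mathbf 1\{\sigma>j-h\}.
\]
If $\sigma=\infty$, then $W'=W$. Otherwise $Y_{\sigma-1}\ge-\kappa$ and at most $h$ terms follow, so $W'\ge1-\kappa-(1-2\kappa)=W$.

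Suppose that $u_j$ is observed at time $t$. The event $\{\sigma>j-h\}$ is in $\mc F_{t-h}$. All earlier epochs are also $\mc F_{t-h}$-measurable, because $m$ observations were discarded. Hence, given the earlier epochs, $W'$ has mean at most one, and so does $W$.

The products of the $W_i$ from any starting epoch are thus non-negative supermartingales. The maximal inequality and a union bound over starting epochs give $\Prob_\infty\{\tau(b)\le n\}\le ne^{-b}$. For $b=\ln(2/\alpha)$, it follows that $\E_\infty[\tau(b)]\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha$.

The variables $\ln W_i$ of the full post-change epochs are bounded and independent, and $\Lambda_i$ is at least their running sum. The delay bound follows from \eqref{eq:wald}, after allowing for one incomplete epoch.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drift}}]
We have $m/T\le m\gamma/\sqrt\eps\le\sqrt\eps$ and $T\gamma\le2\sqrt\eps$. Let $A=\{\min_jY_j<-\kappa\}$. The function $y-y^2/(2(1-\kappa))$ is at most $\ln(1+y)$ for $y\ge-\kappa$, and is at most $1$ everywhere. Hence
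\begin{equation}
\label{eq:logW}
\ln W\ge Y_T-\frac{Y_T^2}{2(1-\kappa)}-(1+|\ln\kappa|)\mathbf 1_A .
\end{equation}
Split the variables $u_j-\E[u_j]$ into $k+1$ residue classes, each of which has independent terms. The sum over one class has fourth moment at most $3(KT\gamma)^2+4\eps^2KT\gamma$. Since $\E[Y_j]\ge0$, on $A$ some class has a partial sum below $-\kappa/(k+1)$. Doob's inequality gives
\[
\Prob(A)\le\frac{(k+1)^5}{\kappa^4}\big(3(KT\gamma)^2+4\eps^2KT\gamma\big)=O(\sqrt\eps\,T\gamma).
\]
Also $(\E[Y_T])^2\le(KT\gamma)^2=O(\sqrt\eps\,T\gamma)$. Take expectations in \eqref{eq:logW}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:local}}]
Only the upper bound is needed. Take $p=1/h$ in \eqref{eq:clip}, and define
\[
w=(L-c)^+-p,\qquad\gamma=\E^{P_1}[w],\qquad s=\E^{P_0}[w^2].
\]
Then $\E^{P_0}[w]=0$, $w\ge-1/h$, $|w|\le2\eps$, and $h\gamma=\E^{P_0}[(L-1)f_p]\le\eps$. Since $c\le1+\eps$, we have $\min\{L,c\}\ge cL/(1+\eps)$. Taking means under $P_0$ gives $M\le1+\eps$.

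Now $\gamma$ is the covariance of $L$ and $w$ under $P_0$. Write $L=c+(L-c)^+-(c-L)^+$ and use $\E^{P_0}[(c-L)^+]=(1-p)(M-1)$. This gives
\begin{equation}
\label{eq:gamma}
\gamma=s+p(1-p)(M-1)\ge s .
\end{equation}
Let $\bar M=(1-p)M+p\in[1,1+\eps]$, so that $\max\{L,c\}=\bar M+w$. By Lemma~\ref{lem:J},
\[
J_p=\E^{P_1}\big[\ln(1+w/\bar M)\big]+\big(\ln\bar M-(1-p)\ln M\big).
\]
The first term is at most $\gamma-s/2+O(\eps\gamma)$, by a Taylor expansion. The second is the gap in Jensen's inequality for the logarithm of a variable with values $1$ and $M$. It is at most half the variance of that variable, namely $p(1-p)(M-1)^2/2$, which is at most $\eps\gamma/2$ by \eqref{eq:gamma}. As $\gamma-s/2\ge\gamma/2$, we obtain
\begin{equation}
\label{eq:Jupper}
0<J_p\le(1+O(\eps))(\gamma-s/2).
\end{equation}

Fix $\kappa$ and use the stop-loss test with $u=(1-2\kappa)w$. Since $\E^{P_1}[w^2]\le(1+\eps)s$, Lemma~\ref{lem:drift} applies with $k=0$, $K=2$, and $2\eps$ in place of $\eps$. It gives
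\[
\frac{\E[\ln W]}{T+m}\ge\gamma-\frac s2-(2\kappa+o(1))\gamma\ge(1-4\kappa-o(1))\Big(\gamma-\frac s2\Big).
\]
The $o(1)$ terms depend only on $\eps$ and $\kappa$. Combine this with Lemma~\ref{lem:stoploss} and \eqref{eq:Jupper}, and let $\eps\to0$ and then $\kappa\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tilt}}]
Independently of $(\xi_t)$, cut each edge of $\mathbb Z$ independently with probability $\omega\in(0,1)$. Call a resulting segment \emph{short} if it has at most $N$ points. Call $t$ \emph{active} if $\{t,\dots,t+k\}$ lies in one short segment. The probability $\pi$ that $0$ is active is less than one. It is as close to one as we wish if $\omega$ is small and $N$ is then large. Fix such $\omega$ and $N$.

If a short segment starts at $t$, let $S_t$ be the sum of $F_s-\eta$ over its active points $s$. Otherwise let $S_t=0$. Given the cuts, $S_t$ has mean zero, depends only on the $\xi_s$ in its segment, and satisfies $|S_t|\le N$.

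Let $0<\lambda\le1/(2N)$. Given the cuts, draw $(\tilde\xi_s)$ independently across segments. On a short segment that starts at $t$, use the density $1-\lambda S_t$ with respect to the i.i.d.\ law. On the other segments, use the i.i.d.\ law. Put $\tilde X_t=F(\tilde\xi_t,\dots,\tilde\xi_{t+k})$.

Each short segment can be sampled from a uniform variable attached to its first point, and each remaining point from its own uniform variable. Then $\tilde\xi_t$ is a fixed function of the cuts and uniform variables within distance $N$ of $t$. Thus $\tilde X$ is stationary and $m_0$-dependent, with $m_0=2N+k+1$.

At most $k+1$ segments affect $\tilde X_0$. Expanding their densities and averaging over the cuts gives
\[
\E[\tilde X_0]=\eta-\lambda\sum_{|s|\le k}\Cov(F_0,F_s)\Prob\{s\text{ active}\}+O(\lambda^2)=\eta-\lambda\pi v+O(\lambda^2).
\]
For a Borel set $B\subset\mathbb R^n$,
\[
\Prob\{(\tilde X_1,\dots,\tilde X_n)\in B\}=\E\Big[\mathbf 1\{(F_1,\dots,F_n)\in B\}\prod_{t=1-N}^{n+k}(1-\lambda S_t)\Big].
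\]
By the ergodic theorem, the logarithm of the product, divided by $n$, tends to $-I$ almost surely, where
\[
I=-\E[\ln(1-\lambda S_0)]=\tfrac12\lambda^2\E[S_0^2]+O(\lambda^3).
\]
Hence $\tilde X$ imitates $\bm P_1$ at cost $I$. Two active points at distance at most $k$ lie in the same segment. By stationarity,
\[
\E[S_0^2]=\sum_{|s|\le k}\Cov(F_0,F_s)\Prob\{0\text{ and }s\text{ active}\}\le v+(4k+2)(1-\pi).
\]
Take $\lambda=\theta/\pi^2$. For small $\theta$, the mean is $\eta-v\theta/\pi+O(\theta^2)\le\eta-v\theta$. If $\pi$ was chosen close enough to one, then also $I\le(1+\eps)v\theta^2/2$ for small $\theta$.
\end{proof}

\end{document}
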